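# Wire Width: polynomial hardness of approximating the longest wire in a VLSI layout

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We consider laying out a graph on the 2-dimensional grid, with wires that may cross but not overlap, so that the longest wire is as short as possible. Vempala gave a polylogarithmic approximation when wires may overlap freely, and left open the version that accounts for their width. We prove that this version is NP-hard to approximate within $n^{\varepsilon}$, for a fixed $\varepsilon>0$, on $n$-vertex graphs of maximum degree 3. The bound persists if the algorithm may send $n^{\varepsilon}$ wires through each grid point, and it holds in every fixed dimension $d\ge2$ (with $\varepsilon$ depending on $d$). The main component is a gadget that every layout with short wires must either collapse everywhere or spread out everywhere, and which therefore carries one bit over a long distance.*

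## 1 Introduction

Long wires make a chip slow, so a designer would like the longest wire to be short. Wires also take up room. When many of them must pass through a region, the region has to grow, and this lengthens other wires. This leads to the following problem.

*Given a graph $G$, place its vertices on a grid and route its edges along **non-overlapping** grid paths so as to minimize the **maximum** length of a path.*

To be precise, fix $d\ge2$. A *wiring* of $G$ assigns a point of $\mathbb Z^d$ to each vertex, and to each edge a simple grid path (its *wire*) between the points of its ends. The *length* of a wiring is the length of its longest wire, taken to be at least 1. Its *congestion* is the largest number of wires that contain a common point.

A *layout* is a wiring in which the vertices occupy distinct points, no wire passes through a vertex other than its ends, and wires meet only at common ends. There is one exception: when $d=2$, a horizontal wire may cross a vertical one, as in Thompson's model [14]. Without this exception only planar graphs would have layouts in the plane.

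The problem goes back to the early theory of VLSI. Paterson, Ruzzo and Snyder [13] studied it for complete binary trees. Bhatt and Leighton [4] gave general upper bounds in terms of recursive separators, but these can be far from the optimum of a given graph. Two neighbouring problems have good approximations. The area of a 2-dimensional layout can be approximated within $O(\log^4 n)$ [7]. If the vertices must be distinct but wires may overlap, then Vempala [16], building on Feige's embeddings [8], approximates the maximum length in the plane within $O(\log^{3.5}n)$. His paper closes by posing the problem with wire width. He observes that his method applies when a target length is supplied for each edge, and asks whether one can do without the targets.

Little was known on the negative side. Bhatt and Cosmadakis [3] showed that it is NP-complete to decide whether unit-length wires suffice, which excludes factors below 2. We know of no stronger bound for this problem. For bandwidth, the 1-dimensional problem without wire width, every constant factor is NP-hard [6]. Polynomial hardness is known when the input dictates part of the geometry, as in compacting a given drawing [1] or minimizing total length with some vertices pinned down [9].

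We answer Vempala's question in the negative, unless P = NP.

*For every fixed $d\ge2$ there is an $\varepsilon>0$ such that the minimum length of a layout of an $n$-vertex graph of maximum degree 3 is NP-hard to approximate within $n^{\varepsilon}$. This remains so if the algorithm may output any wiring of congestion at most $n^{\varepsilon}$.*

The formal statement is Theorem 4. The exponent we obtain is very small, and we have not tried to optimize it. The reduction is deterministic, starts from Exact Cover [11], and does not use the PCP theorem.

The construction has three ingredients. The first is a *spindle*, which consists of $w$ long parallel paths gathered at both ends by binary trees. When its ends are close, a spindle can be rolled up in a small region, and to the rest of the layout it looks like one wire. When its ends are pulled more than a logarithmic number of wire lengths apart, all $w$ paths have to make the trip.

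The second is a *cable*, a sequence of layers of nodes with a spindle between every two nodes in consecutive layers. Suppose half of a layer lies in a box whose boundary is too small for the paths to cross. We show that half of the next layer then lies in a tiny box, whose size does not depend on the first box. Since nothing is lost from one layer to the next, a cable is either collapsed along its whole length ("off") or spread out along its whole length ("on").

The third ingredient lets cables interact. A cable can be stretched far between two consecutive layers only if it is on, which gives us switches. A cable that is on occupies a large volume, so few such cables fit near one point. These two facts are enough to simulate a simple logical problem with a polynomial gap.

Section 2 describes that problem. Section 3 develops tools for building layouts from coarse plans. Section 4 gives the reduction and Section 5 analyzes it. Section 6 has some consequences, an upper bound and open questions. Throughout, distances are in the $L_\infty$ norm, $\mathbf 1=(1,\dots,1)$, logarithms are to base 2, and hidden constants depend only on $d$.

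## 2 The Tests

A *clause* is an expression $z\to S$, where $z$ is a variable and $S$ is a possibly empty set of variables. A set $T$ of variables *violates* the clause if $z\in T$ and $S\cap T=\emptyset$. A *test* is a nonempty list of clauses, with repetitions allowed and counted. A *system* is a collection of tests together with a distinguished variable $z_0$, the *root*. Its *size* $N$ is the sum of $1+|S|$ over all clauses of all tests.

The next theorem is the starting point of the geometric reduction. It is a relative of the gap problems for monotone satisfying assignments [5] and list assignments [2, 10]. Fingerprinting by polynomial evaluation is standard, and Marx [12] creates gaps with hash functions that are injective on small sets. We prove the particular form that we need.

**Theorem 1** *Let $M\ge2$. Given an instance of Exact Cover with at most $M$ sets and at most $M$ elements, one can construct in time polynomial in $M$ a system of size $N\ge M$, in which every variable is the left side of some clause, such that:*

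*(a) if there is an exact cover, then some $T\ni z_0$ violates at most one clause of each test;*

*(b) if some $T\ni z_0$ violates at most $M$ clauses of each test, then there is an exact cover.*

**Proof.** Take a prime field $F$ with $3M^4\le|F|\le6M^4$. Number the elements from 0, and represent a set $I$ by the polynomial $\sum_{j\in I}x^j$ over $F$, which has degree less than $M$. Let $f_1,\dots,f_\nu$ represent the given sets and let $f$ represent the set of all elements. Call the sum of a subfamily of $f_1,\dots,f_i$ an *$i$-sum*. Since $|F|>\nu$, an exact cover exists if and only if $f$ is a $\nu$-sum.

Besides $z_0$, there is a variable $\langle i,r,r',\alpha,\alpha'\rangle$ for all $0\le i\le\nu$ and $r,r',\alpha,\alpha'\in F$. It asserts that the $i$th partial sum of the solution takes the values $\alpha,\alpha'$ at $r,r'$. For each $(i,r,r')$ we form one test, consisting of the clauses $\langle i,r,r',\alpha,\alpha'\rangle\to\emptyset$ for all $\alpha,\alpha'$. We also form a test consisting of $M+1$ copies of the clause, for each clause of the following kinds:

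$$
\begin{array}{rcllr}
\langle0,r,r',\alpha,\alpha'\rangle&\to&\emptyset&(\alpha,\alpha')\ne(0,0)&(1)\\
\langle i,r,r',\alpha,\alpha'\rangle&\to&\{\langle i-1,r,r',\alpha-\xi f_i(r),\alpha'-\xi f_i(r')\rangle:\xi\in\{0,1\}\}&i\ge1&(2)\\
\langle i,r,r',\alpha,\alpha'\rangle&\to&\{\langle i,t,r,\beta,\alpha\rangle:\beta\in F\}&t\in F&(3)\\
z_0&\to&\{\langle\nu,r,r,f(r),f(r)\rangle\}&r\in F&(4)
\end{array}
$$

For (a), let $P_0,\dots,P_\nu$ be the partial sums of an exact cover. Let $T$ consist of $z_0$ and all the variables $\langle i,r,r',P_i(r),P_i(r')\rangle$. It violates exactly one clause in the test for each $(i,r,r')$, and none of (1)–(4).

For (b), observe that $T$ satisfies all of (1)–(4) and contains at most $M$ variables for each $(i,r,r')$. Say that a polynomial $P$ *explains* $\langle i,r,r',\alpha,\alpha'\rangle$ if $P(r)=\alpha$ and $P(r')=\alpha'$. We construct by induction a set $W_i$ of at most $M$ $i$-sums, and a set $R_i\subseteq F$ with $|R_i|\ge|F|-2iM^3$, with this property: every $\langle i,r,r',\alpha,\alpha'\rangle\in T$ with $r,r'\in R_i$ is explained by a member of $W_i$.

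By (1) we can take $W_0=\{0\}$ and $R_0=F$. For $i\ge1$ put $W=W_{i-1}\cup(W_{i-1}+f_i)$. By (2), every variable of $T$ with index $i$ and with $r,r'\in R_{i-1}$ is explained by a member of $W$. Let $R_i$ be the set of points of $R_{i-1}$ at which the members of $W$ take distinct values. This discards at most $\binom{2M}{2}(M-1)\le2M^3$ points. Fix $t\in R_i$ and set

$$W_i=\{P\in W:\ \langle i,t,t,\gamma,P(t)\rangle\in T\text{ for some }\gamma\}.$$

Evaluation at $t$ is injective on $W$, so $|W_i|\le M$.

Suppose that $P\in W$ explains $\langle i,r,r',\alpha,\alpha'\rangle\in T$, where $r,r'\in R_i$. By (3), $T$ contains some $\langle i,t,r,\beta,P(r)\rangle$. A member of $W$ explains this variable, and it must be $P$ because it agrees with $P$ at $r$. Thus $\beta=P(t)$. Applying (3) again puts some $\langle i,t,t,\gamma,P(t)\rangle$ in $T$. Hence $P\in W_i$, which completes the induction.

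By (4), at each of the at least $M^4$ points of $R_\nu$, some member of $W_\nu$ agrees with $f$. One member therefore agrees with $f$ at $M^3\ge M$ points or more, and so equals $f$. □

## 3 Blueprints and their layouts

We begin with two facts about wirings. The *coordinate path* from $x$ to $y$ is the shortest grid path that corrects the first coordinate, then the second, and so on. The first lemma is a version of the standard device of giving each wire a private track.

**Lemma 1** *Let $G$ have maximum degree at most 3 and no isolated vertices. A wiring of $G$ with length $\ell$ and congestion $\kappa$ can be converted in polynomial time into a layout of length $O(\kappa\ell)$.*

**Proof.** Subdivide each edge at the interior grid points of its wire. We get a graph $G'$ and a map $g$ from its vertices to $\mathbb Z^d$. Adjacent vertices go to equal or neighbouring grid points, and each point receives at most $2\kappa$ vertices. Greedily choose colours $\chi(v)\in\{0,\dots,k-1\}$, with $k=O(\kappa)$, so that distinct vertices with $\|g(u)-g(v)\|\le2$ have different colours.

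Divide a new grid into *blocks* $5kx+\{0,\dots,5k-1\}^d$, for $x\in\mathbb Z^d$. The *patch* of $v$ is the cube $5kg(v)+5\chi(v)\mathbf 1+\{0,\dots,4\}^d$. Give each edge at $v$ its own number $j\in\{1,2,3\}$. The *offset* of the edge at $v$ is $5\chi(v)+j$, and its *pin* at $v$ is the point $5kg(v)+(5\chi(v)+j)\mathbf 1$. Join the two pins of each edge of $G'$ by a coordinate path.

Such a path stays in the blocks of its two ends. By the choice of colours, the paths that meet any one block have pairwise distinct offsets. Say that a path *owns* a coordinate of one of its points if that coordinate is congruent modulo $5k$ to one of the path's two offsets. A path owns at least $d-1$ coordinates of each of its points, and all $d$ at a bend or an end. Two paths cannot own the same coordinate of the same point. So the paths are disjoint when $d\ge3$, and meet only in right-angle crossings when $d=2$.

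Similarly, a path that meets the patch of $v$ has an offset between $5\chi(v)$ and $5\chi(v)+4$, so it belongs to an edge at $v$. It meets the patch in one straight segment, from its pin to a boundary point that is not a corner. Different edges at $v$ give different boundary points. Erase these segments, put $v$ at the centre of the patch, and join it to these boundary points by paths in the patch that share only the centre. The paths exist by Menger's theorem, since deleting two points of a patch cuts off at most a corner.

This is a layout of $G'$ of length $O(k)$. Concatenating wires and removing loops gives the required layout of $G$. □

A graph has *cutwidth* at most $c$ if its vertices can be ordered so that at most $c$ edges leave each initial segment.

**Lemma 2** *A graph with $k\le L^d$ vertices and cutwidth at most $c$ has a wiring of length at most $2dL$ and congestion at most $4dc$, whose vertices and wires together occupy only $k$ points of $\{0,\dots,L-1\}^d$.*

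**Proof.** Make the cube into a rooted tree, in which the parent of a nonzero point is obtained by decreasing its last nonzero coordinate by 1. The depth is less than $dL$. In lexicographic order, every initial segment spans a subtree, and each point together with its descendants forms an interval.

Put the vertices, in their cutwidth order, on the first $k$ points, and route the edges in the tree. A tree edge is used only by graph edges that leave one interval, and there are at most $2c$ of these. Each point meets at most $2d$ tree edges. □

Now fix an integer $L$, which will be roughly the wire length in a good layout. A *blueprint* $H$ is a graph without isolated vertices, whose vertices and edges we call *nodes* and *links*. Each link $e$ has a *width* $w_e$ and a *reach* $h_e$, both positive integers. At least one node is marked *heavy*. We write $|H|$ for the number of nodes plus the number of links.

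A blueprint describes a graph $G(H)$. In this description all trees are rooted binary trees of minimum depth, and a tree specified by its number of leaves has two children at each inner vertex.

- A link $e$ becomes a *spindle*. Take two copies of a tree with $w_e$ leaves, and join each leaf to its copy by a path with $h_e$ edges. These paths, including their ends, are the *strands*.
- A node $u$ becomes a tree with one leaf for each link at $u$. For a link $uv$, one root of its spindle is joined by an edge to its leaf in the tree of $u$, and the other root to its leaf in the tree of $v$.
- The tree of a heavy node has one more leaf. This leaf is joined to the root of a *ballast*, a tree with $L^d$ vertices.

The graph $G(H)$ has maximum degree at most 3, no isolated vertices, and $n\ge L^d$ vertices. The spindle of $e$ has at most $w_e(h_e+3)$ vertices.

A *plan* for $H$ is a map $\pi$ from the nodes to $\mathbb Z^d$, together with a division of the links into *folded* and *routed* ones, such that:

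**(P1)** A folded link $uv$ has $\|\pi(u)-\pi(v)\|\le1$. A routed link $e=uv$ has a *route*, a sequence of at most $h_e+1$ distinct points from $\pi(u)$ to $\pi(v)$ in which consecutive points are at distance 1.

**(P2)** Each point receives at most one heavy node, and the links whose routes contain it have total width at most $3d^2L^{d-1}$.

**(P3)** $|H|\le L$, every reach is less than $L$, and $\sum_{e\text{ folded}}w_e(h_e+3)\le L^d$.

One point of a plan stands for a cube of side $L$ in the layout.

**Lemma 3** *If $H$ has a plan, then $G(H)$ has a layout of length $O(L\log^2n)$.*

**Proof.** We partition the vertices of $G(H)$ into *pieces* and give each piece $U$ an address $a(U)\in\mathbb Z^d$.

- Each vertex in the tree of a node $u$ is a piece with address $\pi(u)$. So is the ballast of $u$, if there is one.
- The whole spindle of a folded link is one piece. Its address is the position of either end of the link.
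- For a routed link, each non-leaf vertex of its two trees is a piece, whose address is the position of the corresponding end. Each strand is cut into consecutive nonempty subpaths, one for each point of the route, and these points are their addresses.

Call an edge *outer* if it joins two different pieces. Each piece meets at most 3 outer edges, and adjacent pieces have addresses at distance at most 1. By (P2) and (P3), each piece has at most $L^d$ vertices, and each address has $O(L^{d-1})$ pieces with $O(L^d)$ vertices in all.

Each piece has cutwidth $O(\log n)$. To see this, list a tree as root, first subtree, second subtree. List a spindle as first root, first sub-spindle, second sub-spindle, second root. Each level of this recursion adds at most 2 to the cutwidth.

Wire each piece $U$ by Lemma 2, and translate it by a uniformly random vector in $L\,a(U)+\{0,\dots,L-1\}^d$, independently of the other pieces. Route the outer edges along coordinate paths. Every wire has length $O(L)$. We bound the congestion in the usual manner of randomized routing [15]. Fix a grid point $y$. Only pieces at $O(1)$ addresses, and their outer edges, can reach $y$.

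A piece $U$ covers $y$ with probability at most $|U|/L^d$. So the number of pieces covering $y$ is a sum of independent indicators with mean $O(1)$.

The two ends of an outer edge are independent, and each is uniform in a cube with $L^d$ points. A given segment of its coordinate path contains $y$ only if $d-1$ specified coordinates of the ends take specified values. Hence the wire contains $y$ with probability at most $dL^{1-d}$. Partition the outer edges into 5 classes so that no two edges in a class meet the same piece. Within a class, the number of wires through $y$ is again a sum of independent indicators with mean $O(1)$.

Only $O(nL^d)=O(n^2)$ points $y$ can be reached at all. By the Chernoff bound and a union bound, for some choice of translations all these sums are $O(\log n)$. Each piece covering $y$ contributes $O(\log n)$ of its own wires, so the congestion is $O(\log^2n)$. Now apply Lemma 1. □

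## 4 The Reduction

The input is an instance of Exact Cover. Let $M$ be the maximum of the number of sets, the number of elements, and a sufficiently large constant depending on $d$.

1. Construct the system of Theorem 1, and let $N$ be its size. From now on, copies of a clause count as different clauses. Set
$$A=2N^2,\qquad Q=NA,\qquad D=6NQ,\qquad\Delta=2dN^2D,\qquad m=Q^d.$$

2. A *layer* is a set of $m$ nodes, and a *station* is an ordered pair of layers. For every clause $z\to S$, create a station belonging to $z$, called the *probe* of the clause. For each $y\in S$, also create a station belonging to $y$, called a *switch* of the clause. There are $N$ stations in all.

3. For each variable, arrange its stations in any order and insert $D$ *spacer* layers between every two consecutive stations. This sequence of layers is the *cable* of the variable. Join every two consecutive layers of a cable by a *bundle*, a complete bipartite graph of $m^2$ links of reach $\Delta$. The bundle between the two layers of a probe has *gauge* $Q$. Every other bundle has gauge $N$.

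4. Create one node for each test, called its *hub*. For each clause $z\to\{y_1,\dots,y_k\}$ of the test, where $k\ge0$, let $c_0$ be the hub of the test and create new hubs $c_1,\dots,c_k$. Add the following links of width 1, called *ties*.
   - For $1\le i\le k$, tie $c_{i-1}$ to every node in the first layer of the switch for $y_i$, and tie $c_i$ to every node in its second layer. These ties have reach $A$.
   - Tie $c_k$ to every node in the first layer of the probe. These ties have reach $2Q$.

5. Choose one probe belonging to $z_0$, and mark the nodes of its first layer heavy.

6. The number $|H|$ of nodes and links is now determined. Set $L=m^2|H|(\Delta+3)$. In a bundle of gauge $s$, give each link the integer width $(sL)^{d-1}/m^2$, so that the bundle has total width $(sL)^{d-1}$.

7. Output $G=G(H)$ and $b=L\lceil\log n\rceil^3$, where $n$ is the number of vertices of $G$.

For fixed $d$, all the parameters, the number $n$ and the running time are polynomial in $M$. Also $n\ge M$.

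## 5 The Hardness Guarantees

In each clause, the switches form a chain from the hub of the test to the probe. If one switch is on, it can be stretched, and the probe can be moved far away. If all the switches are off, the probe has to stay near the hub. This is costly only if the probe is on, which is exactly when the clause is violated. We now make both directions precise.

### 5.1 From an exact cover to short wires

**Theorem 2** *If there is an exact cover, then $G$ has a layout of length $O(L\log^2n)$.*

**Proof.** By Lemma 3 it suffices to find a plan. Take $T$ from Theorem 1(a). Call a variable, its stations and the layers of its cable *on* if the variable is in $T$, and *off* otherwise.

*Sites.* There are at most $N$ tests and at most $N$ clauses. Give each test and each clause a *site*, an interval of $3Q$ integers, so that the sites are disjoint subsets of $[0,D)$. Assign the hub of each test to the site of that test.

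Consider a clause $z\to\{y_1,\dots,y_k\}$. If no $y_i$ is on, assign all its hubs and stations to the site of its test. Otherwise choose one $y_i$ that is on. Assign $c_1,\dots,c_{i-1}$, the switches before the $i$th, and the first layer of the $i$th switch to the site of the test. Assign the second layer of the $i$th switch, the hubs $c_i,\dots,c_k$, the later switches and the probe to the site of the clause.

Both ends of every tie are assigned to the same site, and so are both layers of every off station. An on probe is assigned to the site of a test only if its clause is violated. Hence each site has at most one on probe.

*Positions.* In a site $[o,o+3Q)$, put all the hubs and all the nodes of off layers at the point $o\mathbf 1$. Give the on layers of switches disjoint intervals of $N$ integers inside $[o,o+A)$. There is room, as there are at most $2N$ such layers. If the site has an on probe, give its first layer the interval $[o+Q,o+2Q)$ and its second layer $[o+2Q,o+3Q)$.

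There are at most $ND$ spacers in all. Give the on spacers disjoint intervals of $N$ integers inside $[D,2N^2D)$. Every on layer now has its own interval $I$, and we distribute its nodes evenly over the cube $I^d$. This is possible because $|I|$ divides $Q$.

Consecutive stations of an off cable lie at points $o\mathbf 1$ and $o'\mathbf 1$ with $|o-o'|<D$. Put each of the $D$ spacers between them at a single point of the diagonal, so that consecutive layers are at distance at most 1.

*Routes.* Fold all the links of off cables. Route the links of on cables along coordinate paths, which have at most $2dN^2D=\Delta$ steps. The ends of a tie are at distance less than its reach, so we can give it a shortest route. This proves (P1).

Since $z_0$ is on, the $Q^d$ heavy nodes occupy distinct points. Consider a bundle of gauge $s$ in an on cable. The intervals of both its layers contain at least $s$ integers. For a uniformly random link of the bundle, the $2d$ coordinates of its ends are independent and uniform in these intervals. So its route contains a given point $x$ with probability at most $ds^{1-d}$, and the bundle sends total width at most $dL^{d-1}$ through $x$.

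As $d\ge2$, the bundle can use $x$ only if some coordinate of $x$ lies in the interval of one of its two layers. The intervals are disjoint and each layer is in at most two bundles, so at most $2d$ bundles use $x$. The ties add width at most $|H|\le L$. This proves (P2).

Finally, $|H|\le L$, all reaches are at most $\Delta<L$, and
$$\sum_{e\text{ folded}}w_e(h_e+3)\le|H|\,(QL)^{d-1}(\Delta+3)\le L^d.$$
This proves (P3). □

### 5.2 From short wires to an exact cover

Define
$$C=d\,6^d,\qquad\eta=\frac1{16dC},\qquad C'=\frac{24\cdot41^d}{\eta},\qquad\rho=\Big(\frac M{C'}\Big)^{1/d}.$$
We may assume that $M\ge C'$. Then $\rho\ge1$, and
$$\eta Q\ \ge\ \eta N\ \ge\ \eta M\ \ge\ 8\rho.\tag{5}$$

Throughout this subsection, fix a layout of $G$ of length at most $\rho L/(2\lceil\log n\rceil+1)$. We measure distances in units of $L$, so that the grid has spacing $1/L$. The *position* $p(u)$ of a node $u$ is the position of the root of its tree. We say that $u$ lies in a region if $p(u)$ does.

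The ends of strands on the side of $u$, and the vertices of its ballast, are within $2\lceil\log n\rceil+1$ edges of this root. They are therefore within distance $\rho$ of $p(u)$. In particular, every link $e=uv$ satisfies
$$\|p(u)-p(v)\|\le(h_e+2)\rho\le3\rho h_e.\tag{6}$$
The wires of a strand form a walk in the grid. Different strands have no edge in common, so each grid point lies on at most 3 strands. Below, a *box* is a product of closed intervals.

**Lemma 4** *Let $B$ be a box with sides at most $\sigma$, where $\sigma\ge\rho$. The links with one end in $B$ and the other at distance more than $2\rho$ from $B$ have total width at most $C(\sigma L)^{d-1}$.*

**Proof.** A strand of such a link starts within distance $\rho$ of $B$ and ends at distance more than $\rho$ from $B$. So it visits a grid point whose distance from $B$ is in $(\rho,\rho+1/L]$. The number of these points is at most
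$$2d\big((\sigma+2\rho)L+3\big)^{d-1}\le2d(6\sigma L)^{d-1},$$
and each lies on at most 3 strands. □

Call a layer *tight* if at least half of its nodes lie within distance $2\rho$ of one point. The next lemma is the heart of the proof. The radius in its conclusion does not depend on the size of the box in its hypothesis, so it can be applied any number of times.

**Lemma 5** *Let $X$ and $Y$ be the layers of a bundle of gauge $s$, in either order. Suppose a box $B$ with sides at most $\eta s$ contains at least half of $X$. Then at least half of $Y$ lies within distance $2\rho$ of a single point $\mu\in B$. In particular, $Y$ is tight.*

**Proof.** Let $\mu\in B$ be a coordinatewise median of the nodes of $X$ that lie in $B$. Each of the $2d$ boxes
$$B\cap\{x:x_i\le\mu_i\},\qquad B\cap\{x:x_i\ge\mu_i\}\qquad(1\le i\le d)$$
contains at least $m/4$ nodes of $X$. Let $B'$ be one of them, and suppose that $k$ nodes of $Y$ are at distance more than $2\rho$ from $B'$. By (5) we can apply Lemma 4 with $\sigma=\eta s$, and we get
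$$k\cdot\frac m4\cdot\frac{(sL)^{d-1}}{m^2}\le C(\eta sL)^{d-1}.$$
Hence $k\le4C\eta m=m/(4d)$. At least half of $Y$ is therefore within distance $2\rho$ of all $2d$ boxes. For such a node and every $i$, the $i$th coordinate lies between $\mu_i-2\rho$ and $\mu_i+2\rho$. □

Half of a tight layer lies in a box of side $4\rho$, and $4\rho\le\eta N$ by (5). Lemma 5 thus has two consequences.

- In each cable, either all the layers are tight or none is. We call the variable *off* in the first case and *on* in the second.
- Any two consecutive layers of an off cable contain nodes, one from each, at distance at most $6\rho$.

**Theorem 3** *If $G$ has a layout of length at most $\rho L/(2\lceil\log n\rceil+1)$, then there is an exact cover.*

**Proof.** Let $T$ be the set of variables that are on. We check the hypotheses of Theorem 1(b).

Suppose $z_0$ were off. Then the heavy layer would be tight, and at least $m/2$ ballasts would lie within distance $3\rho$ of one point. They have at least $(QL)^d/2$ vertices, and only $(6\rho L+1)^d\le(7\rho L)^d$ grid points are available. This is impossible, because $Q>14\rho$ by (5). So $z_0\in T$.

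Fix a test with hub $c_0$, and let $z\to\{y_1,\dots,y_k\}$ be one of its clauses that $T$ violates. Every $y_i$ is off. Applying (6) to the ties on the two sides of the $i$th switch gives
$$\|p(c_{i-1})-p(c_i)\|\le3\rho A+6\rho+3\rho A\le12\rho A.$$
Let $(X,Y)$ be the probe of the clause. Since $kA\le NA=Q$, another use of (6) shows that every node of $X$ lies within $12\rho Q+6\rho Q=18\rho Q$ of $p(c_0)$.

Since $z$ is on, $Y$ is not tight. By Lemma 5, no box of side $\eta Q$ contains half of $X$. Apply this to the cube centred at each node of $Y$. It follows that at least half of the links between $X$ and $Y$ have their ends more than $\eta Q/2$ apart. These links have at least $(QL)^{d-1}/2$ strands.

By (5), the two ends of each such strand are more than $\eta Q/2-2\rho\ge\eta Q/4$ apart. The strand therefore visits at least $\eta QL/4$ different grid points within distance $\eta Q/4$ of its end on the side of $X$. All these points are within $18\rho Q+\rho+\eta Q/4\le20\rho Q$ of $p(c_0)$.

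At most $(41\rho QL)^d$ grid points are this close to $p(c_0)$, and each lies on at most 3 strands. Different clauses have different probes. So if $T$ violates $V$ clauses of the test, then
$$V\cdot\frac{(QL)^{d-1}}2\cdot\frac{\eta QL}4\le3(41\rho QL)^d.$$
This gives $V\le C'\rho^d=M$, and Theorem 1(b) applies. □

### 5.3 The gap

**Theorem 4** *For every fixed $d\ge2$ there is an $\varepsilon>0$ such that, given an $n$-vertex graph $G$ of maximum degree 3 and an integer $b$, it is NP-hard to distinguish between the following cases.*

- *$G$ has a layout in $\mathbb Z^d$ of length at most $b$.*
- *Every wiring of $G$ in $\mathbb Z^d$ with congestion at most $n^{\varepsilon}$, and every layout of $G$, has length greater than $n^{\varepsilon}b$.*

**Proof.** Use the reduction of Section 4. Choose a constant $c$, depending only on $d$, such that $n\le M^c$, and let $\varepsilon=1/(3cd)$. Recall that $n\ge M$ and that $M$ exceeds a constant of our choice.

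If there is an exact cover, Theorem 2 gives a layout of length $O(L\log^2n)$, which is at most $b$.

If there is none, Theorem 3 shows that every layout has length $\Omega(LM^{1/d}/\log n)$. By Lemma 1, every wiring with length $\ell$ and congestion $\kappa$ then satisfies
$$\kappa\ell=\Omega\Big(\frac{LM^{1/d}}{\log n}\Big)=\Omega\Big(\frac{n^{3\varepsilon}}{\log^4n}\,b\Big).$$
For large $n$ this exceeds $n^{2\varepsilon}b$. So $\kappa\le n^{\varepsilon}$ implies $\ell>n^{\varepsilon}b$. Layouts are included, since their congestion is at most 3. □

## 6 Further results and open questions

Because Theorem 4 tolerates congestion, it is insensitive to the details of the wiring rules. For instance, it applies when wires need only be edge-disjoint. It also applies to the two-layer grid $\mathbb Z^2\times\{0,1\}$ with no crossings at all. In one direction, double the scale of a layout and lift the vertical wire over each crossing, which costs a constant factor. In the other, project the two layers to the plane, which gives congestion at most 6.

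The theorem also extends to high norms of the vector of wire lengths. There are at most $3n/2$ wires, so the $L_p$ and $L_\infty$ norms differ by a factor of at most $(3n/2)^{1/p}$. For $p\ge3/\varepsilon$, the minimum $L_p$ norm over all layouts is thus NP-hard to approximate within $n^{\varepsilon/2}$.

On the algorithmic side, Vempala's result and Lemma 1 give a polynomial upper bound. The result we use is that a randomized polynomial-time algorithm places the vertices at distinct points of $\mathbb Z^2$ so that, with high probability, the largest distance between adjacent vertices is within a factor $O(\log^{3.5}n)$ of the least possible [16].

**Theorem 5** *Let $d=2$, and let OPT be the minimum length of a layout of an $n$-vertex graph of maximum degree 3. A randomized polynomial-time algorithm finds, with high probability, a layout of length $O(\min\{\mathrm{OPT}^2\log^7n,\ n\})$. This is an $O(\sqrt n\log^{3.5}n)$ approximation.*

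**Proof.** Isolated vertices can be placed last. Find a placement in which adjacent vertices are at distance at most $\ell=O(\mathrm{OPT}\log^{3.5}n)$, and use coordinate paths as wires. A wire through a point $y$ has an end in the row or column of $y$, within distance $\ell$ of $y$. So the congestion is $O(\ell)$, and Lemma 1 gives a layout of length $O(\ell^2)$.

Alternatively, send all the vertices to one point. Lemma 1 then gives length $O(n)$. The smaller of the two bounds is at most their geometric mean. □

In the plane, then, a polylogarithmic optimum can be approximated within a polylogarithmic factor, while in general the best exponent lies between a positive constant and $1/2$ unless NP has randomized polynomial-time algorithms. It would be interesting to determine this exponent.

Two other cases remain open. One is the sum of the squares of the wire lengths. Our proof needs every wire to be short, so it does not reach small $p$. The other is planar graphs, with or without crossings in the layout, since our bundles are far from planar.

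## References

[1] M. J. Bannister, D. Eppstein and J. A. Simons, "Inapproximability of orthogonal compaction," J. Graph Algorithms Appl. 16, 2012. arXiv:1108.4705.

[2] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," Proc. ACM-SIAM Symposium on Discrete Algorithms, 2022.

[3] S. N. Bhatt and S. S. Cosmadakis, "The complexity of minimizing wire lengths in VLSI layouts," Inform. Process. Lett. 25 (1987) 263–267.

[4] S. N. Bhatt and F. T. Leighton, "A framework for solving VLSI graph layout problems," J. Comput. Syst. Sci. 28 (1984) 300–343.

[5] I. Dinur and S. Safra, "On the hardness of approximating label-cover," Inform. Process. Lett. 89 (2004) 247–254.

[6] C. Dubey, U. Feige and W. Unger, "Hardness results for approximating the bandwidth," J. Comput. Syst. Sci. 77 (2011) 62–90.

[7] G. Even, S. Guha and B. Schieber, "Improved approximations of crossings in graph drawings and VLSI layout areas," Proc. 32nd ACM Symposium on Theory of Computing, 2000, 296–305.

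[8] U. Feige, "Approximating the bandwidth via volume respecting embeddings," Proc. 30th ACM Symposium on Theory of Computing, 1998.

[9] A. Gupta and A. Sidiropoulos, "Minimum d-dimensional arrangement with fixed points," arXiv:1307.6627.

[10] V. Guruswami, X. Ren and S. Sandeep, "Baby PIH: parameterized inapproximability of Min CSP," arXiv:2310.16344.

[11] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[12] D. Marx, "Completely inapproximable monotone and antimonotone parameterized problems," J. Comput. Syst. Sci. 79 (2013) 144–151.

[13] M. S. Paterson, W. L. Ruzzo and L. Snyder, "Bounds on minimax edge length for complete binary trees," Proc. 13th ACM Symposium on Theory of Computing, 1981.

[14] C. D. Thompson, "Area-time complexity for VLSI," Proc. 11th ACM Symposium on Theory of Computing, 1979.

[15] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," Proc. 13th ACM Symposium on Theory of Computing, 1981.

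[16] S. Vempala, "Random projection: a new approach to VLSI layout," Proc. 39th IEEE Symposium on Foundations of Computer Science, 1998.
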